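# On the Closure of Standard and Non-Standard Split Inequalities for Bounded Quadratic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchheim and Traversi combined the split inequalities for non-convex quadratic integer programming with an infinite family of non-standard split inequalities for ternary variables. We ask which members of this system are really needed. For $n\ge3$ variables, the original system has infinitely many facets. We show that it defines a polytope, together with the RLT-inequalities, as soon as the non-standard inequalities may have a constant term. The same holds for a natural extension to variables in $\{-b,\dots,b\}$. Moreover, we determine up to a factor $2^{O(n)}$ the coefficient size at which the inequalities become redundant: those of size at most $(Cb\sqrt n)^n$ imply all others, while for large $n$ almost all those of size up to $(cb\sqrt n)^n$ induce facets of the polytope. The same method shows that the hypermetric cone on $n+1$ points has $n^{(1/2+o(1))n^2}$ facets.

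## 1 Introduction

For positive integers $n$ and $b$, consider the problem

$$\min\{x^\top Qx+L^\top x \mid x\in\{-b,\dots,b\}^n\}\,, \tag{1}$$

where the symmetric matrix $Q$ may be indefinite. The objective is a linear function of the matrix $\ell(x)=\binom1x\binom1x^\top$, whose rows and columns are indexed by $0,\dots,n$. Dual bounds for (1) can therefore be obtained from relaxations of the polytope

$$\mathrm{IQ}_n^b:=\mathrm{conv}\{\ell(x)\mid x\in\{-b,\dots,b\}^n\}\,.$$

A first relaxation is given by the RLT-inequalities

$$\langle (be_0\pm e_i)(be_0\pm e_j)^\top,X\rangle\ge0\,,\qquad i,j=1,\dots,n\,. \tag{2}$$

Integrality is exploited by the *split inequalities* of Letchford [11] and Burer and Letchford [3],

$$\langle v(v+e_0)^\top,X\rangle\ge0\,,\qquad v\in\mathbb Z^{n+1}\,. \tag{3}$$

For the ternary case $b=1$, Buchheim and Traversi [2, Lemma 6] added the *non-standard split inequalities*

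$$\langle v(v+e_i)^\top,X\rangle\ge0\,,\qquad v\in\mathbb Z^{n+1},\ v_0=0,\ i=1,\dots,n\,. \tag{4}$$

They separate both families by convex quadratic integer minimization. On their random instances with ten variables, (3) and (4) together close about three quarters of the gap of the SDP-relaxation. More recently, de Meijer et al. [5] discussed (4) in an SDP-based approach to ternary problems. Wei et al. [16] proved that the separation of (3) is strongly NP-hard, and that (3) describes the closed convex hull of the unbounded problem exactly when $n\le5$.

In this paper we ask whether the infinite system (2)–(4) can be replaced by a finite subsystem, and how large the coefficients in such a subsystem have to be. In linear integer programming, the split closure of a rational polyhedron is a polyhedron [4]. In the quadratic setting, infinitely many facet-inducing split inequalities of the unbounded problem pass through every extreme point if $n\ge2$ [2, Theorem 2]. To our knowledge, the effect of the non-standard inequalities on this phenomenon has not been studied.

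The answer depends on the condition $v_0=0$ in (4), which is not needed for validity. We drop it and, at the same time, allow arbitrary $b$. Setting $b_0=1$ and $b_1=\dots=b_n=b$, we consider

$$\Big\langle v\big(v+\tfrac1{b_i}e_i\big)^\top,X\Big\rangle\ge0\,,\qquad v\in\mathbb Z^{n+1},\ i=0,\dots,n\,. \tag{5}$$

We measure the size of such an inequality by the *height*

$$h(v):=\max\{|v_0|,\,b|v_1|,\dots,b|v_n|\}\,.$$

Our results are the following, where $c,C>0$ are absolute constants.

- If $v_0=0$ is imposed for $i\ge1$, then (2) and (5) define a set with infinitely many facets, for all $n\ge3$.
- Without this condition they define a polytope. More precisely, the inequalities (5) of height at most $(Cb\sqrt n)^n$ imply all others.
- This bound is optimal up to the value of $C$, and it describes the typical behaviour. For large $n$ and any positive multiple $R\le(cb\sqrt n)^n$ of $b$, all but an exponentially small fraction of the inequalities of height at most $R$ induce facets of the polytope.
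- For large $n$, the number of facets lies between $(cb\sqrt n)^{n^2}$ and $(2Cb\sqrt n)^{n^2}$.

We do not determine the best constants $c$ and $C$.

The closest earlier results concern the binary analogue of (3), the hypermetric inequalities. Deza et al. [7] proved that they define a polyhedral cone. Bounds on the coefficients of its facets are due to Avis and Grishukhin [1] and to Lovász, see [8, Section 14.2]. For $n+1$ points, the bound of Lovász is $n^{(1+o(1))n}$, and it is the best one we have found in the literature. The facets have been enumerated for up to eight points [6]. Our method lowers the coefficient bound to $n^{(1/2+o(1))n}$, shows that this is optimal, and yields the logarithm of the number of facets asymptotically.

The idea of bounding coefficients by volumes is taken from the work on hypermetrics just cited. We combine it with a covering radius estimate of Regev and Stephens-Davidowitz [12] and the slicing theorem of Klartag and Lehec [10]. Lattice Delaunay simplices of relative volume $n^{n/2}2^{-O(n)}$ were constructed by Santos et al. [14]. For the lower bound, we project a lattice along a long vector. Such projections were studied by Sloane et al. [15], and the property we need is a variant of having a large least common denominator in the sense of Rudelson and Vershynin [13].

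Section 2 contains the definitions and an interpretation of (5) in terms of Voronoi cells. Section 3 deals with the condition $v_0=0$. We prove polyhedrality in Section 4 and construct the facets in Section 5. Hypermetric inequalities are treated in Section 6.

## 2 Preliminaries

We write $N=n+1$ and denote the Euclidean norm by $\|\cdot\|$. Let $\mathscr S_n$ be the affine space of real symmetric $N\times N$ matrices $X$ with $X_{00}=1$. The polytope $\mathrm{IQ}_n^b$ is full-dimensional in $\mathscr S_n$ [2, Lemma 4]. All constants hidden in $O(\cdot)$ are absolute, and $n_0$ denotes a sufficiently large absolute constant. In particular, none of them depends on $b$.

**Definition 1** *For $n,b\ge1$, we define the following subsets of $\mathscr S_n$:*

*(a) the* split closure $\mathrm{SC}_n$, *given by (3);*

*(b) the* restricted closure $\mathrm{RC}_n^b$, *given by (2), (3), and the inequalities (5) with $i\ge1$ and $v_0=0$;*

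*(c) the* full closure $\mathrm{FC}_n^b$, *given by (2) and all inequalities (5).*

Thus $\mathrm{RC}_n^1$ is the relaxation defined by (2)–(4). The sets in (b) and (c) are bounded because of (2).

**Lemma 1** *We have $\mathrm{IQ}_n^b\subseteq\mathrm{FC}_n^b\subseteq\mathrm{RC}_n^b\subseteq\mathrm{SC}_n$.*

Proof. Only the validity of (5) needs an argument. At $X=\ell(x)$ with $x\in\{-b,\dots,b\}^n$, the left hand side equals $k(k+\theta)$ with $k=v^\top\binom1x\in\mathbb Z$ and $|\theta|\le1$. This is non-negative. $\square$

A rescaling makes all $N$ families in (5) look alike. Let $D=\mathrm{Diag}(b_0,\dots,b_n)$ and put

$$Y=D^{-1}XD^{-1},\qquad u=Dv\in\Lambda:=\mathbb Z\times(b\mathbb Z)^n\,.$$

Then $h(v)=\|u\|_\infty$, the RLT-inequalities become $(e_0\pm e_i)^\top Y(e_0\pm e_j)\ge0$, and (5) becomes

$$s_{u,i}(Y):=u^\top Y(u+e_i)\ge0\,,\qquad u\in\Lambda,\ i=0,\dots,n\,. \tag{6}$$

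Let $K$ be the closed convex cone of all symmetric matrices satisfying (6). We call the pair $(u,i)$ *trivial* if $u\in\{0,-e_i\}$, in which case $s_{u,i}$ vanishes identically.

**Lemma 2** *Every matrix in $K$ is positive semidefinite. For every non-trivial pair, $s_{u,i}(I)$ is an integer with $s_{u,i}(I)\ge\frac12\|u\|^2>0$. In particular, $I\in K$.*

Proof. The first claim follows from $s_{u,i}(Y)+s_{-u,i}(Y)=2u^\top Yu$. For the second, we have $s_{u,i}(I)=\|u\|^2+u_i$. If $u_i\ne-1$, then $u_i\ge-\frac12u_i^2$. If $u_i=-1$, then $\|u\|^2\ge2$. $\square$

A positive definite matrix $Y$ defines a norm $\|z\|_Y=(z^\top Yz)^{1/2}$ and the *Voronoi cell*

$$V(Y):=\{z\in\mathbb R^N\mid \|z\|_Y\le\|z+u\|_Y\text{ for all }u\in\Lambda\}\,.$$

This set is convex and symmetric about the origin.

**Lemma 3** *Let $Y\in K$ be positive definite. Then $\frac12e_0,\dots,\frac12e_n\in V(Y)$. If $s_{u,i}(Y)=0$, then also $\frac12u\in V(Y)$.*

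Proof. The identity

$$s_{u,i}(Y)=\|u+\tfrac12e_i\|_Y^2-\|\tfrac12e_i\|_Y^2$$

gives the first claim. If its left hand side is zero, then $u+\frac12e_i$ is another shortest vector of $\Lambda+\frac12e_i$ and thus lies in $V(Y)$. The point $\frac12u$ is the midpoint of $u+\frac12e_i$ and $-\frac12e_i$. $\square$

The standard split inequalities thus force one segment into the Voronoi cell, whereas the whole system (5) forces a full-dimensional cross-polytope into it. Since the volume of the cell is fixed, the cell then cannot become arbitrarily long. This is the reason behind the results of Section 4.

## 3 The Restricted Closure

We use the following result of Letchford [11], see also [2, Lemma 3]: if $v_1,\dots,v_n$ are relatively prime, then (3) induces a facet of the closed convex hull of $\{\ell(x)\mid x\in\mathbb Z^n\}$. This hull is full-dimensional and contained in $\mathrm{SC}_n$, so the inequality also induces a facet of $\mathrm{SC}_n$.

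**Theorem 1** *For all $n\ge3$ and $b\ge1$, the set $\mathrm{RC}_n^b$ has infinitely many facets.*

Proof. Let $X^*$ be the average of $\ell(x)$ over the $n$ unit vectors $x$ of $\mathbb R^n$, and let $Y^*=D^{-1}X^*D^{-1}$. Each product $(b\pm x_i)(b\pm x_j)$ is non-negative at all unit vectors, and it is positive at the $k$-th one if $k\notin\{i,j\}$. As $n\ge3$, all RLT-inequalities are strict at $X^*$.

Deleting row and column $0$ from $Y^*$ leaves $\frac1{nb^2}$ times the identity matrix. For a non-trivial pair $(u,i)$ with $u_0=0$ and $i\ge1$, Lemma 2 and $\|u+e_i\|\le2\|u\|$ therefore give

$$s_{u,i}(Y)\ge\Big(\frac1{2nb^2}-2\|Y-Y^*\|_{\rm op}\Big)\|u\|^2\,.$$

Hence $X^*$ has an open neighbourhood $U$ in $\mathscr S_n$ with $\mathrm{RC}_n^b\cap U=\mathrm{SC}_n\cap U$.

For $k\ge1$, consider $v=(-k,\,k-1,\,k,\dots,k)^\top$. At each unit vector $x$ we have $v^\top\binom1x\in\{-1,0\}$, so the split inequality of $v$ is tight at $X^*$. It induces a facet of $\mathrm{SC}_n$. Different values of $k$ give different facets, as the vectors $(k-1,k,\dots,k)$ are pairwise non-parallel. Each of these facets is convex and contains $X^*$, so it meets $U$ in a set of the same dimension. It thus yields a facet of $\mathrm{RC}_n^b$. $\square$

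The condition $v_0=0$ also excludes facets of the integer hull itself.

**Example 1** *For $n=3$ and $b=1$, the choice $v=(-1,0,1,1)^\top$ and $i=1$ in (5) gives*

$$(x_2+x_3-1)(x_1+x_2+x_3-1)\ge0\,.$$

*The ternary zeros of the second factor are the vertices and edge midpoints of a triangle, so every quadratic polynomial vanishing on them is divisible by this factor. If the polynomial also vanishes at $(\pm1,1,0)$ and $(\pm1,0,1)$, it is a multiple of the product. Hence the inequality induces a facet of $\mathrm{IQ}_3^1$.*

## 4 The Full Closure

We need a bound on determinants of points in a Voronoi cell. A Euclidean lattice is *stable* if it has determinant one and all its non-zero sublattices have determinant at least one. The *covering radius* of a lattice is the largest norm of a point of its Voronoi cell, taken in the span of the lattice. We use two known facts.

(F1) *Canonical filtration* ([9], see also [12, Section 2]). Every Euclidean lattice $\Gamma$ has a chain of primitive sublattices $\{0\}=\Gamma_0\subset\dots\subset\Gamma_m=\Gamma$ with the following property. Let $E_j$ be the orthogonal complement of $\mathrm{span}\,\Gamma_{j-1}$ in $\mathrm{span}\,\Gamma_j$, and let $\pi_j$ be the orthogonal projection onto $E_j$. Then there are numbers $0<r_1<\dots<r_m$ such that each lattice $r_j^{-1}\pi_j(\Gamma_j)$ is stable.

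(F2) There is an absolute constant $\kappa\ge1$ such that every stable lattice of rank $d$ has covering radius at most $\kappa\sqrt d$. Indeed, [12, Theorem 6.7] gives the bound $O(L_d\sqrt d)$, where $L_d$ is the largest isotropic constant of a symmetric convex body of dimension at most $d$, and $L_d$ is bounded by [10].

**Lemma 4** *Let $\Gamma$ be a full-rank lattice in an $N$-dimensional Euclidean space, and let $z_1,\dots,z_N$ lie in its Voronoi cell. Then*

$$|\det(z_1,\dots,z_N)|\le(\kappa\sqrt N)^N\det\Gamma\,.$$

Proof. Use the notation of (F1) and let $d_j=\dim E_j$, so that $\det\Gamma=\prod_jr_j^{d_j}$. By (F2), the $E_j$-component of any point can be reduced to norm at most $\kappa r_j\sqrt{d_j}$ by subtracting a vector of $\Gamma_j$. This does not change the components in $E_{j+1},\dots,E_m$. Doing so for $j=k,\dots,1$ shows that the squared covering radius of $\Gamma_k$ is at most $\kappa^2\sum_{j\le k}d_jr_j^2$.

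If $z$ lies in the Voronoi cell of $\Gamma$, its projection onto $\mathrm{span}\,\Gamma_k$ lies in the Voronoi cell of $\Gamma_k$. Consequently,

$$\sum_{j\le k}\|\pi_jz\|^2\le\kappa^2\sum_{j\le k}d_jr_j^2\,,\qquad k=1,\dots,m\,.$$

Multiply the $k$-th inequality by $r_k^{-2}-r_{k+1}^{-2}>0$, where $r_{m+1}^{-2}:=0$, and sum over $k$. We obtain

$$\sum_{j=1}^mr_j^{-2}\|\pi_jz\|^2\le\kappa^2N\,.$$

So the map $T=\sum_jr_j^{-1}\pi_j$ sends the Voronoi cell into the ball of radius $\kappa\sqrt N$. As $\det T=1/\det\Gamma$, the claim follows from Hadamard's inequality for $Tz_1,\dots,Tz_N$. $\square$

Fix an absolute constant $C$ with $(2\kappa\sqrt N)^N\le(C\sqrt n)^n$ for all $n\ge1$, and set

$$H:=(Cb\sqrt n)^n\,.$$

**Lemma 5** *Let $Y\in K$ be positive definite. If $u\in\Lambda$ and $\frac12u\in V(Y)$, then $\|u\|_\infty\le H$.*

Proof. Fix $j$. By Lemma 3, we may apply Lemma 4 to the lattice $\Lambda$ with the norm $\|\cdot\|_Y$ and to the points $\frac12u$ and $\frac12e_l$, $l\ne j$. The ratio of the two determinants in Lemma 4 does not depend on the inner product, and it equals $2^{-N}|u_j|/b^n$. $\square$

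It remains to pass from positive definite matrices to the whole cone.

**Theorem 2** *Let $n,b\ge1$. Every symmetric matrix that satisfies the inequalities (5) of height at most $(Cb\sqrt n)^n$ satisfies all inequalities (5). In particular, $\mathrm{FC}_n^b$ is a rational polytope.*

Proof. Suppose that $Y\notin K$ satisfies (6) whenever $\|u\|_\infty\le H$. Put $Y_\tau=(1-\tau)I+\tau Y$. Let $\tau^*<1$ be the largest $\tau\in[0,1]$ with $Y_\tau\in K$, and write $Y^*=Y_{\tau^*}$. By Lemma 2, the matrix $Y^*$ is positive semidefinite and

$$s_{u,i}(Y^*)>0\quad\text{for all non-trivial }(u,i)\text{ with }\|u\|_\infty\le H\,. \tag{7}$$

Assume first that $Y^*$ is positive definite. By Lemmas 3 and 5, no inequality with $\|u\|_\infty>H$ is tight at $Y^*$. So all non-trivial inequalities are strict there. Moreover, there are $\lambda,\mu>0$ such that $s_{u,i}(Y')\ge\lambda\|u\|^2-\mu\|u\|$ for all $Y'$ near $Y^*$. Hence only finitely many inequalities can fail near $Y^*$, and $Y^*$ is an interior point of $K$. This contradicts the choice of $\tau^*$.

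Now assume that $Y^*$ is singular. Then $\tau^*>0$, and for $0\le\tau<\tau^*$ the matrix $Y_\tau$ is positive definite and belongs to $K$. Let $u_\tau$ be a shortest non-zero vector of $\Lambda$ with respect to $Y_\tau$. By the triangle inequality, $\frac12u_\tau\in V(Y_\tau)$, so $\|u_\tau\|_\infty\le H$ by Lemma 5. As $\tau\to\tau^*$ we have $\det Y_\tau\to0$, and Minkowski's theorem gives $u_\tau^\top Y_\tau u_\tau\to0$.

The vectors $u_\tau$ range over a finite set. Hence some $u\in\Lambda\setminus\{0\}$ with $\|u\|_\infty\le H$ satisfies $u^\top Y^*u=0$, and thus $Y^*u=0$. It follows that $s_{u,0}(Y^*)=s_{u,1}(Y^*)=0$. At least one of these two pairs is non-trivial, contradicting (7). $\square$

Polyhedrality alone does not require (F1) and (F2). The cell $V(Y)$ has volume $b^n$, and it contains the cross-polytope with vertices $\pm\frac12u$ and $\pm\frac12e_l$, $l\ne j$, which has volume $|u_j|/N!$. So Lemma 5 and Theorem 2 also hold with the explicit bound $(n+1)!\,b^n$.

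For positive semidefinite $X$, the separation of (5) still consists of $N$ convex quadratic integer minimization problems, as in [2]. By Theorem 2, the vector $v$ in these problems can be confined to a box that does not depend on $X$. The resulting cutting plane algorithm is exact and finite. By Theorem 1, no such box exists for the restricted closure if $n\ge3$.

## 5 Facets of the Full Closure

### 5.1 Random Coefficient Vectors

To show that the inequality $s_{a,i}\ge0$ is needed, we will construct a matrix at which no other inequality is tight. The construction works if the line $\mathbb Ra$ comes close to $\Lambda$ only near the integer multiples of $a$. In the following, $W$ is a positive integer.

**Definition 2** *A vector $w\in\{-W,\dots,W\}^n$ is* good *if*

*(a) $\|w\|\ge\frac14W\sqrt n$, and*

*(b) for every $t\in\mathbb R$ with $\mathrm{dist}(tw,\mathbb Z^n)\le2/b$, there is $p\in\mathbb Z$ with $|t-p|\,\|w\|\le2/b$.*

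**Lemma 6** *Let $n\ge n_0$ and $bW\le(b\sqrt n/1000)^n$. Then a uniformly random $w\in\{-W,\dots,W\}^n$ is good with probability at least $1-0.9^n$.*

Proof. Each entry satisfies $|w_j|\ge W/2$ with probability at least $\frac12$. Condition (a) holds if this happens for at least $n/4$ entries. By Hoeffding's inequality, (a) fails with probability at most $e^{-n/8}$.

For (b), we first reduce to a fixed set of fractions $t$. Let $M=\lceil bW\sqrt n\rceil\ge4W$. For each of the $M$ grid points $t'\in\frac1M\mathbb Z\cap[0,1)$, use Dirichlet's theorem to fix a reduced fraction $p/q$ with

$$1\le q\le4W,\qquad |t'-p/q|\le\frac1{4qW}\,.$$

Let $F$ be the set of those fractions with $q\ge2$, taken modulo one. This set does not depend on $w$.

Write $\delta(t)=\mathrm{dist}(tw,\mathbb Z^n)$, and suppose that $t$ violates (b). We may assume $t\in[0,1)$. If $|t-p|\le1/(2W)$ for an integer $p$, then $\delta(t)=|t-p|\,\|w\|$, so there is no violation. Hence $\mathrm{dist}(t,\mathbb Z)>1/(2W)$. Choose a grid point $t'$ with $|t-t'|\le1/M$. Then

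$$\mathrm{dist}(t',\mathbb Z)>\frac1{4W}\qquad\text{and}\qquad\delta(t')\le\frac2b+\frac{W\sqrt n}M\le\frac3b\,.$$

By the first inequality, the fraction $p/q$ assigned to $t'$ has $q\ge2$. For every $j$ we have $|t'w_j-pw_j/q|\le1/(4q)$, and $\mathrm{dist}(pw_j/q,\mathbb Z)$ is either zero or at least $1/q$. Thus $\mathrm{dist}(pw_j/q,\mathbb Z)\le\frac43\mathrm{dist}(t'w_j,\mathbb Z)$. We conclude that (b) can fail only if

$$\delta(p/q)\le4/b\quad\text{for some }p/q\in F\,.$$

Now fix $p/q\in F$. As $p$ and $q$ are coprime and $2\le q\le4W$, the number $pw_j$ lies in a given residue class modulo $q$ with probability at most

$$\frac{\lceil(2W+1)/q\rceil}{2W+1}\le\rho_q:=\min\Big\{\frac23,\frac3q\Big\}\,.$$

With $\sigma=16/(b\sqrt n)$, it follows that

$$\mathbb E\exp\Big(-\frac{\mathrm{dist}(pw_j/q,\mathbb Z)^2}{\sigma^2}\Big)\le\rho_q\sum_{k\in\mathbb Z}e^{-k^2/(q\sigma)^2}\le\rho_q(1+\sqrt\pi\,q\sigma)\le\rho_q+6\sigma\,.$$

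Markov's inequality and the independence of the entries yield

$$\Pr[\delta(p/q)\le4/b]\le e^{n/16}(\rho_q+6\sigma)^n\le\big(\tfrac43\rho_q\big)^n+(32\sigma)^n\,.$$

In the last step we used $e^{1/16}<\frac{16}{15}$ and $x+y\le\max\{\frac54x,5y\}$ for $x,y\ge0$.

The set $F$ has at most $M\le2\sqrt n\,(b\sqrt n/1000)^n$ elements, and at most $q$ of them have denominator $q$. So (b) fails with probability at most

$$\sum_{q\ge2}q\min\Big\{\frac89,\frac4q\Big\}^n+M\Big(\frac{512}{b\sqrt n}\Big)^n\le\Big(\frac89\Big)^{n-3}\sum_{q\ge2}\frac{64}{q^2}+2\sqrt n\cdot0.512^n\,.$$

Since $e^{-1/8}$ and $\frac89$ are both smaller than $0.9$, the result follows. $\square$

**Lemma 7** *Let $n\ge n_0$, let $w$ be good, and let $a=\binom{a_0}{bw}\in\Lambda$ with $|a_0|\le2bW$.*

*(a) For every $\xi\in[\frac12,1]^N$, there is a positive semidefinite matrix $P$ with diagonal $\xi$, off-diagonal entries $O(1/n)$, and $Pa=0$, such that every $u\in\Lambda$ with $u^\top Pu\le\frac43$ has the form*

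$$u=pa+y\,,\qquad p\in\mathbb Z,\quad y\in\Lambda,\quad\|y\|\le5\,.$$

*(b) For every index $i$ and every $\theta\in[0,1]$, there is $g\in\mathbb R^N$ with $g^\top a=1$, $g_i=-\theta$, and $|g_j|<\frac12$ for all $j\ne i$.*

Proof. By Definition 2(a), we have $1\le\|a\|_\infty\le2bW\le8b\|w\|/\sqrt n$. Hence $\|a\|\le\frac32b\|w\|$, and the numbers $\alpha_j=a_j^2/\|a\|^2$ satisfy $\alpha_j\le64/n$ and $\sum_j\alpha_j=1$.

(a) Let $\Pi=I-aa^\top/\|a\|^2$. We look for $P$ in the form $\Pi\,\mathrm{Diag}(\eta)\,\Pi$. The diagonal of this matrix is

$$\big(I-2\,\mathrm{Diag}(\alpha)+\alpha\alpha^\top\big)\eta\,.$$

The matrix in parentheses differs from $I$ by $O(1/n)$ in the maximum row sum norm. So the diagonal equals $\xi$ for some $\eta$ with $\|\eta-\xi\|_\infty=O(1/n)$. In particular, $\frac13\le\eta_j\le2$ for all $j$, and $P$ is positive semidefinite with $Pa=0$. For $j\ne l$, we have

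$$P_{jl}=\frac{a_ja_l}{\|a\|^2}\,(\alpha^\top\eta-\eta_j-\eta_l)=O(1/n)\,.$$

If $u\in\Lambda$ satisfies $u^\top Pu\le\frac43$, then $\|\Pi u\|\le2$, that is, $\|u-ta\|\le2$ for some $t\in\mathbb R$. The last $n$ coordinates show that $\mathrm{dist}(tw,\mathbb Z^n)\le2/b$. By Definition 2(b), there is $p\in\mathbb Z$ with $|t-p|\,\|a\|\le3$. Thus $\|u-pa\|\le5$.

(b) For $j\ne i$, put $g_j=(1+\theta a_i)\,a_j/(\|a\|^2-a_i^2)$. Then $g^\top a=1$ and $g_j=O(1/n)$. $\square$

### 5.2 The Number of Facets

**Theorem 3** *Let $n\ge n_0$, and let $b,W$ be positive integers with $bW\le(b\sqrt n/1000)^n$. For all but a fraction of at most $0.9^n$ of the vectors $v\in\mathbb Z^{n+1}$ with $h(v)\le bW$, each of the $n+1$ inequalities (5) belonging to $v$ induces a facet of $\mathrm{FC}_n^b$. Each of these facets is induced by at most two pairs $(v,i)$.*

Proof. By Lemma 6, it suffices to consider $v=\binom{v_0}w$ with $w$ good and $|v_0|\le bW$. Let $a=Dv$ and fix $i$. Apply Lemma 7 with $\xi=(1,\frac12,\dots,\frac12)^\top$ and $\theta=1$, and set

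$$Y=P+\tfrac1{10}\,gg^\top\,.$$

Since $\|g\|_\infty\le1$, we have

$$(e_0\pm e_j)^\top Y(e_0\pm e_l)\ge\tfrac12-O(1/n)-\tfrac4{10}>0$$

for all $j,l\ge1$. So all RLT-inequalities are strict at $Y$.

Now consider any pair $(u,j)$. Note that

$$s_{u,j}(gg^\top)=(g^\top u)(g^\top u+g_j)\ge-\tfrac14\,.$$

Thus $s_{u,j}(Y)>0$ whenever $s_{u,j}(P)\ge\frac16$. We distinguish three cases, which are exhaustive by Lemma 7(a).

*Case 1: $u^\top Pu>\frac43$.* By the Cauchy–Schwarz inequality and $P_{jj}\le1$,

$$s_{u,j}(P)\ge u^\top Pu-\sqrt{u^\top Pu}\ge\tfrac43-\sqrt{\tfrac43}>\tfrac16\,.$$

*Case 2: $u=pa+y$ with $p\in\mathbb Z$, $\|y\|\le5$, and $y\notin\{0,-e_j\}$.* As $y$ is integral, we have $\|y\|_1\le25$. Using $Pa=0$ and Lemma 2, we get

$$s_{u,j}(P)=s_{y,j}(P)=\sum_{l\ne j}\xi_ly_l^2+\xi_j(y_j^2+y_j)+O(1/n)\ge\tfrac12s_{y,j}(I)-O(1/n)>\tfrac16\,.$$

*Case 3: $u=pa$ or $u=-pa-e_j$ with $p\in\mathbb Z$.* In both cases $s_{u,j}(P)=0$ and

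$$s_{u,j}(Y)=\tfrac1{10}\,p\,(p+g_j)\,.$$

For $p=0$ the pair is trivial. For $p\ne0$ the value is positive, except that it is zero for $p=1$ and $j=i$.

So $Y\in K$, and the only non-trivial pairs that are tight at $Y$ are $(a,i)$ and, if $e_i\in\Lambda$, the pair $(-a-e_i,i)$. Both define the same linear function. The matrix $X=DYD/Y_{00}$ therefore lies in $\mathrm{FC}_n^b$, and exactly one of the non-trivial defining inequalities is tight at $X$.

By Theorem 2, finitely many of these inequalities describe $\mathrm{FC}_n^b$. Hence $\mathrm{FC}_n^b$ contains a neighbourhood of $X$ within the hyperplane of the inequality $(v,i)$, which thus induces a facet. Any pair inducing the same facet must be tight at $X$, which proves the last claim. $\square$

**Corollary 1** *For all $n\ge n_0$ and $b\ge1$, the number of facets of $\mathrm{FC}_n^b$ is at least $(b\sqrt n/1000)^{n^2}$ and at most $(2Cb\sqrt n)^{n^2}$.*

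Proof. Let $R=(b\sqrt n/1000)^n$, so that $R\ge b^n$ for $n\ge10^6$. Apply Theorem 3 with $W=\lfloor R/b\rfloor$. The number of vectors of height at most $bW$ is

$$(2bW+1)(2W+1)^n\ge R\,(R/b)^n\ge R^n\,.$$

At least half of them yield $n+1$ facet-inducing pairs each, and no facet is counted more than twice. This gives the lower bound.

By Theorem 2, the number of facets is at most

$$4n^2+N(2H+1)(2H/b+1)^n\le4n^2+N\,3^N(C\sqrt n)^nH^n\,,$$

which is at most $2^{n^2}H^n$ for large $n$. $\square$

It is instructive to compare this with the class of *all* valid products of two affine functions, that is, non-standard split inequalities in the general sense of [2, 11]. For this class, finiteness is elementary. It does not pass to subfamilies, as Theorem 1 shows.

**Lemma 8** *The inequalities $\langle v'v''^\top,X\rangle\ge0$ with $v',v''\in\mathbb R^{n+1}$ that are valid for $\mathrm{IQ}_n^b$ define a polytope with at most $(2b+1)^{2n^2}$ facets.*

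Proof. Let $B=\{-b,\dots,b\}^n$, and let $f',f''$ be affine functions with $f'f''\ge0$ on $B$. There are signs $\varepsilon_x$ such that both functions lie in the pointed polyhedral cone $\{f\mid\varepsilon_xf(x)\ge0\text{ for all }x\in B\}$. The product of any two members of this cone is non-negative on $B$. By bilinearity, it suffices to consider products of generators of its extreme rays. Each generator vanishes on $n$ affinely independent points of $B$, which determine it up to a scalar. The sign of the product is fixed by validity. This leaves at most $|B|^{2n}$ inequalities. The resulting polyhedron is bounded because the class contains (2). $\square$

For fixed $b$ and large $n$, the number of facets thus decreases at each step as the family grows. It is infinite for the restricted closure, $n^{(1/2+o(1))n^2}$ for the full closure, and at most $(2b+1)^{2n^2}$ for the closure of all products. In particular, for fixed $b$ only a vanishing fraction of the facets of $\mathrm{FC}_n^b$ come from facets of $\mathrm{IQ}_n^b$.

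## 6 Binary Case: Hypermetric Inequalities

The *hypermetric cone* $\mathrm{HYP}_{n+1}$ consists of all vectors $(d_{jl})_{0\le j<l\le n}$ satisfying

$$\sum_{j<l}\beta_j\beta_l\,d_{jl}\le0\qquad\text{for all }\beta\in\mathbb Z^{n+1}\text{ with }\sum_j\beta_j=1\,. \tag{8}$$

The inequality is trivial if $\beta$ is a unit vector.

**Theorem 4** *There is an absolute constant $C'$ such that the following holds for $n\ge n_0$.*

*(a) The inequalities (8) with $\|\beta\|_\infty\le(C'\sqrt n)^n$ describe $\mathrm{HYP}_{n+1}$.*

*(b) Let $W$ be an integer with $1\le W\le(\sqrt n/1000)^n$. All but a fraction of at most $2n\cdot0.9^n$ of the vectors $\beta$ in (8) with $\|\beta\|_\infty\le W$ induce pairwise different facets.*

*(c) The logarithm of the number of facets of $\mathrm{HYP}_{n+1}$ is $\frac12n^2\log n+O(n^2)$.*

Proof. We take $b=1$ throughout.

(a) Let $A$ be the affine space of symmetric matrices with $Y_{00}=1$ and $Y_{0j}=Y_{jj}$ for $j\ge1$. On $A$ we have

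$$2s_{u,j}=s_{u,0}+s_{-u-e_j,0}\,.$$

By Theorem 2, the set $K\cap A$ is therefore a polyhedron, described within $A$ by the inequalities $s_{u,0}\ge0$ with $\|u\|_\infty\le H+1$.

An inequality $s_{u,0}\ge0$ is tight at the point $\ell(0)\in K\cap A$ if and only if $u_0\in\{0,-1\}$. As $s_{u,0}=s_{-u-e_0,0}$, we may then assume $u=\binom{-1}w$. Introduce coordinates on $A$ by the covariance map [8],

$$d_{0j}=Y_{jj}\,,\qquad d_{jl}=Y_{jj}+Y_{ll}-2Y_{jl}\qquad(j,l\ge1)\,.$$

In these coordinates $\ell(0)$ is the origin, and

$$s_{u,0}(Y)=\sum_{j,l\ge1}w_jw_lY_{jl}-\sum_{j\ge1}w_jY_{jj}=-\sum_{j<l}\beta_j\beta_ld_{jl}\qquad\text{for }\beta=\binom{1-\sum_jw_j}{w}\,.$$

So the tangent cone of $K\cap A$ at $\ell(0)$ is described by the inequalities (8) with $|\beta_1|,\dots,|\beta_n|\le H+1$, and it satisfies all inequalities (8). It thus equals $\mathrm{HYP}_{n+1}$. Since $|\beta_0|\le n(H+1)+1$ for these inequalities, (a) follows.

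(b) Let $w$ be uniform on $\{-W,\dots,W\}^n$. The distribution of $S=\sum_jw_j$ is symmetric and unimodal on $\{-nW,\dots,nW\}$, so

$$\Pr[0\le S\le W]\ge\frac12\cdot\frac{W+1}{nW+1}\ge\frac1{2n}\,.$$

Hence at least $(2W+1)^n/(2n)$ vectors $\beta$ in (8) satisfy $\|\beta\|_\infty\le W$. Each is determined by $w=(\beta_1,\dots,\beta_n)^\top$. By Lemma 6, it suffices to treat those for which $w$ is good.

Put $a=\beta-e_0$. Its entries sum to zero, and $|a_0|\le2W$. Choose $g$ by Lemma 7(b) with $i=0$ and $\theta=\frac12$. Then choose $P$ by Lemma 7(a) with $\xi_j=1-g_j^2\in[\frac34,1]$. The matrix $Y=P+gg^\top$ has unit diagonal. We now define $d_{jl}=1-Y_{jl}$. For every $\gamma\in\mathbb Z^{n+1}$ with entries summing to one, we obtain

$$2\sum_{j<l}\gamma_j\gamma_ld_{jl}=1-\gamma^\top Y\gamma\,.$$

Suppose that $\gamma^\top Y\gamma\le1$. Then $\gamma^\top P\gamma\le1$, so $\gamma=pa+y$ with $p\in\mathbb Z$ and $\|y\|\le5$. From

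$$1\ge y^\top Py\ge\tfrac34\|y\|^2-O(1/n)$$

we get $\|y\|\le1$. The entries of $y$ sum to one, so $y=e_j$ for some $j$. Therefore

$$\gamma^\top Y\gamma=\xi_j+(p+g_j)^2=1+p\,(p+2g_j)\,.$$

This value is at least one. It equals one only if $p=0$, or if $p=1$ and $j=0$, that is, only if $\gamma$ is a unit vector or $\gamma=\beta$.

So $d$ belongs to $\mathrm{HYP}_{n+1}$, and the inequality of $\beta$ is the only non-trivial one that is tight at $d$. By (a), it induces a facet, and no other vector induces the same facet.

(c) By the proof of (a), there are at most $(2H+3)^n$ facets, where $H=(C\sqrt n)^n$. By the proof of (b), there are at least $(2W+1)^n/(4n)$ facets, where $W=\lfloor(\sqrt n/1000)^n\rfloor$. $\square$
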